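# Finite variance decides the central limit theorem for law-invariant coherent risk measures at almost every perturbation of a regular distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask exactly when the plug-in estimate of a law-invariant coherent risk measure obeys the central limit theorem. The risk measure is arbitrary apart from a standard continuity condition. We take any distribution with interval support, a regular loss tail and slightly more than two moments on the gain side, and perturb its quantile function at random in an explicit way which preserves the tail index. For almost every resulting distribution in the domain of the risk measure, the plug-in estimate from independent data is $\sqrt n$-consistent if and only if its influence function has finite variance. In that case it is asymptotically normal and efficient, and the bootstrap is consistent. Otherwise no estimator is locally uniformly $\sqrt n$-consistent. Asymptotic normality extends to stationary data with summable maximal correlations. An example shows that "almost every" cannot be replaced by "every".

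## 1 Introduction

Coherent risk measures were axiomatized by Artzner et al. (1999). Those which depend only on the distribution of a position are suprema of concave distortion risk measures (Kusuoka (2001)). The standard estimate of such a risk $\rho(F)$ is $\rho(F_n)$, where $F_n$ is the empirical distribution function. One would like to know for this estimate what is known for the sample mean: the central limit theorem holds at rate $\sqrt n$ precisely when a variance is finite, and confidence intervals are then available.

Limit theorems for classes of risk measures were obtained by Pflug and Wozabal (2010) and Beutner and Zähle (2010). Belomestny and Krätschmer (2012) treated general $\rho$. Their tail condition is

$$\text{(AI)}\qquad \int_{\mathbb R}F(x)^{-1/2}(1-F(x))^{1/2}\,\psi_\rho(\lambda F(x))\,dx<\infty\quad\text{for some }\lambda\in\,]0,1/2[,$$

where $\psi_\rho(t)$ is the risk of a unit loss occurring with probability $t$. Their limit is the maximum of a Gaussian process. Krätschmer et al. (2015) recast this as a differentiability theorem, again under a condition on $\psi_\rho$. For general $\rho$ there are also non-asymptotic rates (Bartl and Tangpi (2023)) and a characterization of uniform consistency on bounded supports (Kania (2026)). Sharper limit theorems rely on special structure. Mason and Shorack (1992) characterized asymptotic normality of L-statistics with regularly varying weights, and Dentcheva et al. (2017) treated composite functionals.

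For general $\rho$ two questions remain. The first is which tail condition is the right one. For the one-sided moment risk measure of order $p\ge2$, condition (AI) excludes every distribution with unbounded losses, although $2p$ moments are enough. The second is how often the limit is non-Gaussian, a situation in which the bootstrap typically fails (Fang and Santos (2019)).

The natural guess is that only the distortion attaining the supremum at $F$ matters. This is false, even when that distortion is unique and Lipschitz (Example 3.7). We prove that it is true almost everywhere. Fix any $\rho$ satisfying the continuity condition (AC) below, and perturb any distribution satisfying the regularity condition (AD) by the random scheme (3). For almost every outcome in the domain of $\rho$, the optimal distortion is essentially unique and a single variance decides the problem. If this variance is finite, the plug-in estimate from independent data is asymptotically normal and efficient. If it is infinite, the plug-in estimate is not $\sqrt n$-consistent, and no estimator is locally uniformly so.

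The difficulty is that a variance computed at $F$ says nothing about nearly optimal distortions, and these may be activated at any of the $\log n$ scales of the tail seen by a sample. We control all scales together by a quantitative version of Alexandrov's theorem for convex functions, with constants independent of the dimension (Lemma 6.1). Its proof adapts the contact set argument of the Alexandrov–Bakelman–Pucci method (see Savin (2007)), and shifts exponential variables as in Kalai and Vempala (2005). A quantitative Alexandrov theorem in fixed dimension was applied to randomly perturbed minimization problems by Khanin and Zhang (2012). Our use of "almost every" is in the spirit of Hunt et al. (1992).

Section 2 fixes the setting. Section 3 states the results for independent data, and Section 4 treats dependent data and the bootstrap. Section 5 reduces the theorems to three propositions, which are proved in Section 6. Section 7 concludes the proofs, and the appendix contains one computation.

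## 2 Main setup

Let $\mathcal X$ be a vector space with $L^\infty\subseteq\mathcal X\subseteq L^1$ over an atomless probability space. Negative values are losses. A *law-invariant coherent risk measure* is a real functional $\rho$ on the distribution functions $F_X$, $X\in\mathcal X$, such that $X\mapsto\rho(F_X)$ is nonincreasing, sublinear and satisfies $\rho(F_{X+c})=\rho(F_X)-c$. Throughout we assume the continuity condition of Belomestny and Krätschmer (2012).

**(AC)** $\mathcal X$ is closed under maxima and minima, $\psi_\rho(0+)=0$, and $\rho(F_{-(X-k)^+})\to0$ as $k\to\infty$ for every nonnegative $X\in\mathcal X$.

By their Proposition 5.1 (see also Krätschmer et al. (2015), Theorem 2.2), there is then a set $\Psi$ of continuous concave nondecreasing functions $\psi:[0,1]\to[0,1]$ with $\psi(0)=0$ and $\psi(1)=1$, compact in the uniform metric, such that

$$\rho=\sup_{\psi\in\Psi}\rho_\psi,\qquad \rho_\psi(F)=\int_{-\infty}^0\psi(F(x))\,dx-\int_0^\infty[1-\psi(F(x))]\,dx.\tag{1}$$

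We use (1) to define $\rho$ on the set $\mathbb F_\rho$ of all $F$ with finite mean for which $\sup_{\psi\in\Psi}\int_{-\infty}^c\psi(F(x))\,dx\to0$ as $c\to-\infty$. By (AC), this set contains $F_X$ for all $X\in\mathcal X$.

For $F\in\mathbb F_\rho$ put
$$\Delta(\psi)=\rho(F)-\rho_\psi(F).$$
The definition of $\mathbb F_\rho$, the bound $1-\psi(u)\le1-u$ and dominated convergence show that $\Delta$ is continuous on $\Psi$. Hence the set $S(F)=\{\Delta=0\}$ of *optimal distortions* is not empty.

Let $q$ be the left-continuous quantile function of $F$ and $\mu=dq$ its Stieltjes measure on $]0,1[$. This is the image under $F$ of Lebesgue measure on $\{0<F<1\}$. Set
$$H_\psi(t)=\int_{]0,t[}\psi\,d\mu=\int_{-\infty}^{q(t)}\psi(F(x))\,dx .$$
Choose $\psi_F\in S(F)$, write $H=H_{\psi_F}$, and denote right derivatives by a prime. The *influence function* and its variance are

$$\varphi(y)=\int_{\{0<F<1\}}\psi_F'(F(x))\,[1_{\{y\le x\}}-F(x)]\,dx,\qquad \sigma^2(F)=\int\varphi^2\,dF\in[0,\infty].\tag{2}$$

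By Fubini's theorem, $\varphi$ is $F$-integrable with mean zero.

Finally, let $\mathcal G$ be the set of bounded measurable $g$ with $\int g\,dF=0$ and $\int g^2dF\le1$. For large $n$ define $dF_{n,g}=(1+g/\sqrt n)\,dF$, and let $\mathbb P_{n,g}$ be the law of $n$ independent observations from $F_{n,g}$. Estimators $\hat\rho_n$ are *locally uniformly $\sqrt n$-consistent at $F$* if
$$\lim_{L\to\infty}\ \sup_{g\in\mathcal G}\ \limsup_{n\to\infty}\ \mathbb P_{n,g}\big(\sqrt n\,|\hat\rho_n-\rho(F_{n,g})|>L\big)=0 .$$

## 3 Main results

Our regularity assumption on the distribution does not involve $\rho$.

**(AD)** The function $q$ is continuous on $]0,1[$, and $\int_0^\infty\sqrt{1-F(x)}\,dx<\infty$. For some $u_0\in\,]0,1/2]$, $\beta\in\,]1/2,1[$ and $C_0<\infty$, the measure $\mu$ has a density $m>0$ on $]0,u_0]$ with
$$v^\beta m(v)\le C_0\,u^\beta m(u)\qquad\text{for }0<u\le v\le u_0 .$$

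The requirement on gains is the one contained in (AI). Atoms outside the loss tail are allowed. Condition (AD) holds for normal and Laplace distributions, for Student distributions with more than two degrees of freedom, and for Pareto, lognormal, gamma and Weibull losses.

We now define the perturbation. Let $\mathbb D$ be the set of dyadic rationals in $]0,1[$, and let $\nu(t)$ be the numerator of $t\in\mathbb D$ in lowest terms. Let $\xi=(\xi_t)_{t\in\mathbb D}$ be independent standard exponential variables, with joint law $\mathsf P$. Given $F_0$ satisfying (AD), with quantile function $q_0$, and given $0<\varepsilon<(2\beta-1)/4$, let $F_\xi$ have the quantile function

$$q_\xi(u)=q_0(1/2)+\int_{1/2}^ue^{W(v)}\,dq_0(v),\qquad W(v)=\varepsilon\sum_{t\in\mathbb D,\ t>v}\frac{\xi_t-1}{\nu(t)^2}.\tag{3}$$

The variable $\xi$ only selects a distribution. It stays fixed when data are drawn and $n\to\infty$.

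The following property will turn out to hold almost surely. It makes $H$ and $\sigma^2(F)$ independent of the choice of $\psi_F$ (Lemma 5.1).

**(AU)** All members of $S(F)$ coincide on the support of $\mu$.

**Theorem 3.1.** *Let $\rho$ satisfy (AC), let $F_0$ satisfy (AD), and let $0<\varepsilon<(2\beta-1)/4$. For $\mathsf P$-almost every $\xi$ such that $F:=F_\xi\in\mathbb F_\rho$, property (AU) holds, and for independent observations $X_1,X_2,\dots$ from $F$ the following are equivalent.*

*(i) $\sigma^2(F)<\infty$.*

*(ii) $\int_0^{1/2}(H(t)/t)^2\,dt<\infty$.*

*(iii) $\sqrt n\,[\rho(F_n)-\rho(F)]$ converges in law to a normal distribution.*

*(iv) $\sqrt n\,[\rho(F_n)-c_n]$ is bounded in probability for some constants $c_n$.*

*(v) Some sequence of estimators is locally uniformly $\sqrt n$-consistent at $F$.*

*If they hold, then*
$$\rho(F_n)-\rho(F)=\frac1n\sum_{i=1}^n\varphi(X_i)+o_{\mathbb P}(n^{-1/2}).\tag{4}$$
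*Moreover, for every $g\in\mathcal G$ we then have $\sqrt n\,[\rho(F_{n,g})-\rho(F)]\to\int\varphi g\,dF$, and $\sqrt n\,[\rho(F_n)-\rho(F_{n,g})]$ converges in law under $\mathbb P_{n,g}$ to $N(0,\sigma^2(F))$.*

The last two assertions, with (4), say that the plug-in estimate is regular and asymptotically efficient (van der Vaart (1998), Section 25.3).

The exceptional set is described by a growth condition on $\Delta$.

**(AG)** For all $M,\delta>0$ there is $\tau>0$ such that
$$|H_\psi(t)-H(t)|\le\nu(t)^2\Big(\frac{\Delta(\psi)}s+\delta\sqrt{ts}\Big)$$
for all $\psi\in\Psi$, $t\in\mathbb D\,\cap\,]0,\tau]$ and $s\in\,]0,M]$.

**Theorem 3.2.** *Let $\rho$ satisfy (AC), and let $F\in\mathbb F_\rho$ be any distribution satisfying (AD) and (AU). Then (i) and (ii) are equivalent, and each of (iii), (iv), (v) implies (i). If (AG) holds as well, all conclusions of Theorem 3.1 hold at $F$.*

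Both theorems are proved in Section 7.

**Remark 3.3.** Criterion (ii) can be read without a representation of $\rho$. Let $X$ have distribution $F$, and let $Z_t=(q(t)-X)^+$ be the loss in excess of the $t$-quantile. For $s>-1$,
$$\rho(F_{X-sZ_t})=\sup_{\psi\in\Psi}\,[\rho_\psi(F)+sH_\psi(t)].$$
Under (AU), compactness of $\Psi$ shows that $H(t)$ is the derivative of this function at $s=0$. So $H(t)$ is the marginal risk contribution of $Z_t$, and (AG) bounds the remainder of the corresponding expansion.

**Remark 3.4.** In each block $B_k=[2^{-k},2^{-k+1}[$, every odd integer occurs exactly once as a numerator. Hence $\sum_{t\in\mathbb D\cap B_k}\nu(t)^{-2}=\pi^2/8$, and the series (3) converges absolutely almost surely. The strong law of large numbers, applied to the blocks, gives $W(u)=o(\log(1/u))$ as $u\to0$. Thus the tail index is preserved. In particular, if $\mathcal X=L^p$ and $F_0$ has a moment of order larger than $p$, then $F_\xi\in\mathbb F_\rho$ almost surely. Also $F_\xi\to F_0$ weakly as $\varepsilon\to0$.

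**Example 3.5.** For a distortion risk measure, $\Psi$ is a singleton, so (AU) and (AG) are trivial. The equivalences then hold at every $F\in\mathbb F_\rho$ satisfying (AD). This parallels Mason and Shorack (1992), with regularity imposed on $F$ instead of the weights.

**Example 3.6.** Let $\rho(F_X)=-\mathbb EX+a\|(X-\mathbb EX)^-\|_p$ with $a\in\,]0,1]$ and $p>1$. Up to an affine function, $\varphi(y)$ is a positive multiple of $((y-\mathbb EX)^-)^p$. Under (AD), criterion (i) therefore reads $\mathbb E(X^-)^{2p}<\infty$. This is the order of moments that the explicit formula leads to in Dentcheva et al. (2017). In contrast, $\psi_\rho(t)=t+a(1-t)t^{1/p}$, so for $p\ge2$ condition (AI) forces bounded losses.

**Example 3.7.** *For every $p>2$ there is a risk measure on $L^p$ satisfying (AC) for which the Laplace distribution satisfies (AD), (AU) and (i), but $\sqrt n\,[\rho(F_n)-\rho(F)]$ is not bounded in probability.*

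Let $A_t$ be the average value at risk, with distortion $\min(u/t,1)$. Let $F$ have density $e^{-|x|}/2$. Then $A_1(F)=0$, $A_{1/2}(F)=1$ and $a_k:=A_{2^{-k}}(F)=1+(k-1)\log2$. Put $\alpha_k=2^{-k/p}$ and $\gamma_k=\alpha_k(a_k+1)$. For those $k$ with $\gamma_k\le1$ define
$$\rho^{(k)}=(1-\gamma_k)A_{1/2}+(\gamma_k-\alpha_k)A_1+\alpha_kA_{2^{-k}},\qquad \rho=A_{1/2}\vee\sup_k\rho^{(k)} .$$
Hölder's inequality gives $|\rho(F_X)|\le4\|X\|_p$, so (AC) holds. The distortions form a compact set because $\gamma_k\to0$. Since $\rho^{(k)}(F)=1-\alpha_k$, only $A_{1/2}$ is optimal, and $\sigma^2(F)<\infty$.

For $n=2^k$ we have $A_{2^{-k}}(F_n)=-\min_{i\le n}X_i$. This exceeds $a_k+2$ with probability $1-(1-e^{-3}/n)^n$, which stays away from zero. On that event
$$\rho(F_n)-\rho(F)\ge\rho^{(k)}(F_n)-1\ge n^{-1/p}-O_{\mathbb P}(n^{-1/2}).$$

**Discussion.** Put $\bar H(t)=\int_{]0,t[}\psi_\rho\,d\mu$, so that $\bar H\ge H$. On the loss side, (AI) says that $(2^{k/2}\bar H(2^{-k}))_k$ is summable. Criterion (ii) says that $(2^{k/2}H(2^{-k}))_k$ is square summable. It thus replaces a worst case over $\Psi$ by a marginal contribution at $F$, and $\ell^1$ by $\ell^2$.

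In Example 3.7, $\rho$ and $A_{1/2}$ have the same value, optimal distortion and influence function at $F$, but only $A_{1/2}$ obeys the central limit theorem. No criterion based on these data can therefore be correct at every distribution. For a prescribed $F$ one has to check (AU) and (AG). The theorems of Belomestny and Krätschmer (2012) also cover, under their tail conditions, non-unique optimal distortions and strongly mixing data. Our results do not contain those cases.

## 4 Extension to dependent data and the bootstrap

For a strictly stationary sequence $(X_i)$, let $r(k)$ be the supremum, over $j$, of the maximal correlation between $\sigma(X_i:i\le j)$ and $\sigma(X_i:i\ge j+k)$.

**(AM)** $(X_i)$ is strictly stationary with marginal distribution $F$, and $\sum_kr(k)<\infty$.

Examples are stationary $m$-dependent sequences and functions of stationary Markov chains whose transition operator has norm less than one on centered $L^2$ functions.

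**Theorem 4.1.** *Let $\rho$ satisfy (AC), and let $F\in\mathbb F_\rho$ satisfy (AD), (AU), (AG) and $\sigma^2(F)<\infty$.*

*(a) Under (AM), expansion (4) holds, and $\sqrt n\,[\rho(F_n)-\rho(F)]$ converges in law to the centered normal distribution with variance $\sigma^2(F)+2\sum_{k\ge1}\operatorname{Cov}(\varphi(X_1),\varphi(X_{1+k}))$.*

*(b) For independent data, let $F_n^*$ be the empirical distribution function of $n$ draws with replacement from the sample. The conditional law of $\sqrt n\,[\rho(F_n^*)-\rho(F_n)]$ converges weakly in probability to $N(0,\sigma^2(F))$.*

*In the setting of Theorem 3.1, (a) and (b) hold for almost every $\xi$ with $F_\xi\in\mathbb F_\rho$ and $\sigma^2(F_\xi)<\infty$. The null set does not depend on the dependence structure of the data.*

Under (AD) we have $\sigma^2(F)>0$, because $\psi_F'$ and $m$ are positive near zero. So (b) gives asymptotically exact bootstrap confidence intervals.

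## 5 Auxiliary results

Except in Proposition 5.4 and its proof, $F\in\mathbb F_\rho$ is fixed and satisfies (AD). Constants $C$ may depend on $F$ and on the constant in (AV) below. For a distribution satisfying (AD), membership in $\mathbb F_\rho$ is equivalent to
$$\lim_{t\to0}\ \sup_{\psi\in\Psi}H_\psi(t)=0.\tag{5}$$

By concavity, for $u\in\,]0,1[$ and $v\in[0,1]$,
$$0\le u\psi'(u)\le\psi(u),\qquad|\psi(v)-\psi(u)|\le|v-u|\,\psi(u)/u .\tag{6}$$
For $t\le u_0/2$, condition (AD) gives $\sup_{[t,2t]}m\le2C_0\,\mu([t/2,t])/t$. Together with (6) this yields
$$\psi'(t/2)\,\sup_{[t,2t]}m\le C\,H_\psi(t)/t^2 .\tag{7}$$

Since $q$ is continuous, $q(F(x))=x$ whenever $0<F(x)<1$, and so $F(q(u))=u$ for $\mu$-almost every $u$. Suppose $\hat F\in\mathbb F_\rho$ agrees with $F$ almost everywhere on $\{F=0\}\cup\{F=1\}$, and put $\zeta(u)=\hat F(q(u))-u$. Then
$$\rho_\psi(\hat F)-\rho_\psi(F)=\int[\psi(u+\zeta(u))-\psi(u)]\,\mu(du).\tag{8}$$

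**Lemma 5.1.** *Assume (AU). For $\mu$-almost every $u$, the function $\psi_F$ is differentiable at $u$, and $\psi_j'(u_j)\to\psi_F'(u)$ whenever $\Delta(\psi_j)\to0$ and $u_j\to u$.*

**Proof:** As $\mu$ has no atoms, $\mu$-almost every $u$ is a point of differentiability of $\psi_F$ and a limit from both sides of points in the support of $\mu$. Every subsequence of $(\psi_j)$ has a further subsequence converging uniformly to some $\psi\in S(F)$. By (AU), both one-sided derivatives of $\psi$ at $u$ equal $\psi_F'(u)$. The claim follows from the convergence of derivatives of concave functions (Rockafellar (1970), Theorem 24.5). □

**Lemma 5.2.** *Each of (i) and (ii) is equivalent to $\sum_{k\ge1}2^kH(2^{-k})^2<\infty$. In that case $\theta(\tau):=\sup_{t\le\tau}H(t)/\sqrt t\to0$ as $\tau\to0$.*

The proof is in Appendix A. The next lemma turns control of $H_\psi-H$ into control of $\psi'-\psi_F'$.

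**Lemma 5.3.** *Let $t=2^{-k}\le u_0/2$, let $N\ge4$ be an integer, and put $t_j=t(1+j/N)$ and $I_j=[t_{j-1},t_j]$. For bounded measurable $\zeta$, let $\bar\zeta_j$ be the $\mu$-average of $|\zeta|$ over $I_j$, and put $\|\zeta\|_{k,N}^2=N^{-1}\sum_{j=1}^N\bar\zeta_j^2$. For $\psi\in\Psi$ let $D=\max_{-2\le j\le N}|H_\psi(t_j)-H(t_j)|$. Then*
$$\int_{B_k}|\psi'-\psi_F'|\,|\zeta|\,d\mu\le C\,\frac{\|\zeta\|_{k,N}}t\,\big(N^2D+N^{-1/2}H(t)\big).$$

**Proof:** Put $h=\psi-\psi_F$ and $\chi=\psi+\psi_F$. By the mean value theorem for integrals, each $I_j$ with $-1\le j\le N$ contains a point $x_j$ with $|h(x_j)|\le2D/\mu(I_j)$.

Let $j\ge1$. Then $x_j-x_{j-2}\ge t/N$, and $\mu(I_j)\le C_0\,\mu(I_{j-2})$ by (AD). So the average of $h'$ over $[x_{j-2},x_j]$ is at most $CND/(t\mu(I_j))$ in absolute value. Since $\psi'$ and $\psi_F'$ are nonincreasing,
$$|h'|\le\frac{CND}{t\,\mu(I_j)}+w_j\ \text{ on }I_j,\qquad w_j:=\chi'(t_{j-3})-\chi'(t_j).$$
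Telescoping gives $\sum_jw_j\le3\chi'(t/2)$. By (7),
$$\sum_jw_j\,\mu(I_j)\le C\,\frac{H_\psi(t)+H(t)}{Nt}\le C\,\frac{2H(t)+D}{Nt}.$$
Now integrate the bound for $|h'|$ against $|\zeta|\,d\mu$, and use $\sum_j\bar\zeta_j\le N\|\zeta\|_{k,N}$ and $\max_j\bar\zeta_j\le\sqrt N\,\|\zeta\|_{k,N}$. □

The theorems rest on three propositions.

**Proposition 5.4.** *In the setting of Theorem 3.1, the following hold for almost every $\xi$. The distribution $F_\xi$ satisfies (AD). If $F_\xi\in\mathbb F_\rho$, it satisfies (AU). If in addition $\sigma^2(F_\xi)<\infty$, it satisfies (AG).*

The second proposition concerns arbitrary random distribution functions $\hat F_n$ with the following property.

**(AV)** $n\,\mathbb E[(\hat F_n(x)-F(x))^2]\le C\,F(x)(1-F(x))$ for all $x$ and $n$. The variables $\Lambda_n=\sup\{\hat F_n(x)/F(x):0<F(x)\le1/n\}$ are finite and bounded in probability.

**Proposition 5.5.** *Assume (AU), (AG), (AV) and $\sigma^2(F)<\infty$. Then*
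$$\rho(\hat F_n)-\rho(F)=\int_{\{0<F<1\}}\psi_F'(F(x))\,[\hat F_n(x)-F(x)]\,dx+o_{\mathbb P}(n^{-1/2}).$$

**Proposition 5.6.** *Under (AU), each of (iv) and (v) implies (i).*

## 6 Proofs of Propositions 5.4, 5.5 and 5.6

We begin with the inequality for convex functions. The exponent $3/2$ is chosen so that the quantity $Q$ below is a sum of squares, which will be controlled by the variance.

**Lemma 6.1.** *Let $J$ be finite, and let $\xi\in\mathbb R^J$ have independent standard exponential coordinates. Let $f:\mathbb R^J\to\mathbb R$ be convex and nondecreasing in each coordinate. Fix $M>0$, $\eta\in\,]0,1]$ and $\lambda_j>0$, and put $Q(a)=\sum_j(a_j/\lambda_j)^2$. Call $x$ good if $f$ is differentiable at $x$ and*
$$f(x+z)\le f(x)+\langle\nabla f(x),z\rangle+\sum_j\lambda_j|z_j|^{3/2}\qquad\text{whenever }\|z\|_1\le M .$$
*Then*
$$\mathsf P(\xi\text{ is not good})\le\eta+e^{M+1}\,\mathsf P\big(Q(\nabla f(\xi))\ge\eta\big).$$

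**Proof:** First let $f=\max_i\ell_i$ be a finite maximum of affine functions with distinct gradients $a^i\ge0$. The cells $K_i=\{f=\ell_i\}$ overlap only in null sets, and $\nabla f=a^i$ almost everywhere on $K_i$.

Put $c(y)=\frac23\sum_j\lambda_j|y_j|^{3/2}$. The function $s\mapsto\operatorname{sgn}(s)|s|^{1/2}$ is $1/2$-Hölder with constant $\sqrt2$, so
$$c(y+z)\le c(y)+\langle\nabla c(y),z\rangle+\sum_j\lambda_j|z_j|^{3/2}.\tag{9}$$
Let $y^i$ be the maximizer of $\langle a^i,y\rangle-c(y)$ over $\|y\|_1\le M+1$. It has nonnegative coordinates. If $Q(a^i)\le\eta$, it is the unconstrained maximizer $y^i_j=(a^i_j/\lambda_j)^2$. In that case $\|y^i\|_1\le\eta$ and $\nabla c(y^i)=a^i$.

Consider
$$\tilde f(x):=\max_{\|y\|_1\le M+1}[f(x+y)-c(y)]=\max_i\,[\ell_i(x+y^i)-c(y^i)].$$
Let $\tilde K_i$ be the set of $x\in[0,\infty[^J$ at which $i$ attains the last maximum. For $x\in\tilde K_i$ and $\|y\|_1\le M+1$,
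$$f(x+y)-c(y)\le\ell_i(x+y^i)-c(y^i).\tag{10}$$
Taking $y=y^i$ shows that $\tilde K_i+y^i\subseteq K_i$. The form of the exponential density gives
$$\mathsf P(\tilde K_i+y^i)=e^{-\|y^i\|_1}\,\mathsf P(\tilde K_i).$$
Consequently
$$\sum_{i:\,Q(a^i)>\eta}\mathsf P(\tilde K_i)\le e^{M+1}\,\mathsf P\big(Q(\nabla f(\xi))>\eta\big)=:\pi .$$

If $Q(a^i)\le\eta$, take $y=y^i+z$ in (10) and apply (9). This shows that almost every point of $\tilde K_i+y^i$ is good. These translates are disjoint up to null sets, and the $\tilde K_i$ cover $[0,\infty[^J$. Hence the good set has probability at least $e^{-\eta}(1-\pi)\ge1-\eta-\pi$.

For general $f$, let $f_l$ be the maximum of supporting affine functions at the first $l$ points of a dense sequence. Then $f_l\uparrow f$, and $\nabla f_l\to\nabla f$ almost everywhere (Rockafellar (1970), Theorem 24.5). Almost every point which is good for infinitely many $f_l$ is good for $f$. Moreover
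$$\limsup_l\mathsf P\big(Q(\nabla f_l(\xi))>\eta\big)\le\mathsf P\big(Q(\nabla f(\xi))\ge\eta\big).$$
Fatou's lemma completes the proof. □

**Proof of Proposition 5.4:**

*Step 1: condition (AD).* Since $\xi_t\ge0$, for $u\le v$ we have
$$W(v)-W(u)\le\varepsilon\sum_{u<t\le v}\nu(t)^{-2}\le\varepsilon\,\frac{\pi^2}8\Big(\log_2\frac vu+2\Big)\le2\varepsilon\log\frac vu+3\varepsilon .$$
Also $W$ is almost surely bounded on each $[u,1[$. So $F_\xi$ satisfies (AD) with exponent $\beta-2\varepsilon>1/2$.

Changing finitely many coordinates of $\xi$ to arbitrary real values changes $W$ by a bounded function. By (5), this does not affect the event $\{F_\xi\in\mathbb F_\rho\}$. By the zero–one law we may assume that this event has probability one. Write
$$f_\psi(\xi)=\rho_\psi(F_\xi)=-q_0(1/2)+\int\big(\psi-1_{[1/2,1[}\big)\,e^W\,dq_0,\qquad f=\sup_{\psi\in\Psi}f_\psi .$$
In the rest of this proof $\mu$, $H_\psi$, $H$ and $\Delta$ refer to $F_\xi$. Suprema over $\Psi$ may be restricted to a countable dense subset, which gives measurability.

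*Step 2: condition (AU).* Fix $t\in\mathbb D$ and all coordinates other than $\xi_t$. Each $f_\psi$ is affine in $y=\exp(\varepsilon\xi_t/\nu(t)^2)$. So $f$ is convex in $y$, and hence differentiable outside a countable set. At a point of differentiability all optimal $\psi$ have the same slope, and therefore the same value $H_\psi(t)$. Almost surely this holds for all $t\in\mathbb D$. Then any two optimal distortions agree $\mu$-almost everywhere, and by continuity on the support of $\mu$.

*Step 3: condition (AG).* Fix $M,\delta>0$, and put $M'=M/\varepsilon$ and $\lambda_t=\delta\varepsilon^{3/2}\sqrt t$. For $\tau\le1/4$ let $E_\tau$ be the event that the inequality in (AG) fails for some $t\le\tau$, some $\psi$ and some $s\le M$.

Let $J\subset\mathbb D\,\cap\,]0,\tau]$ be finite, and fix the coordinates outside $J$. Each $f_\psi$ is smooth, convex and nondecreasing in the remaining coordinates, with $\partial_tf_\psi=\varepsilon H_\psi(t)/\nu(t)^2$. So Lemma 6.1 applies to $f$, with $M'$ in place of $M$. Wherever $f$ is differentiable, $\partial_tf=\varepsilon H(t)/\nu(t)^2$.

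Let $\xi$ be good, $t\in J$ and $0<s\le M$. Let $z$ have the single nonzero coordinate $z_t=\pm s/\varepsilon$. Then
$$f_\psi(\xi)\pm\frac{sH_\psi(t)}{\nu(t)^2}\le f_\psi(\xi+z)\le f(\xi+z)\le f(\xi)\pm\frac{sH(t)}{\nu(t)^2}+\delta\sqrt t\,s^{3/2}.$$
This is the inequality in (AG) at $t$. Furthermore
$$Q(\nabla f)\le Q_\tau:=\frac{\pi^2}{8\,\varepsilon\delta^2}\sum_{k:\,2^{-k}\le\tau}2^kH(2^{-k+1})^2 .$$
By Lemma 5.2, $Q_\tau\to0$ as $\tau\to0$ on the event $\Sigma=\{\sigma^2(F_\xi)<\infty\}$.

Let $A$ be an event depending on finitely many coordinates, and let $\tau$ be smaller than all their indices. Integrate the bound of Lemma 6.1 over $A$, and let $J$ increase to $\mathbb D\,\cap\,]0,\tau]$. As the constants do not depend on $J$,
$$\mathsf P(A\cap E_\tau)\le\eta+e^{M'+1}\,\mathsf P(A\cap\{Q_\tau\ge\eta\}).$$
Letting $\tau\to0$ and then $\eta\to0$ gives
$$\mathsf P\Big(\Sigma\cap\bigcap_\tau E_\tau\Big)\le\mathsf P(\Sigma\setminus A)+e^{M'+1}\,\mathsf P(A\setminus\Sigma).$$
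Events such as $A$ approximate $\Sigma$ in measure, so the left side is zero. A union over rational $M,\delta$ completes the proof. □

**Proof of Proposition 5.5:**

By (AV), (AD) and (6), almost surely $\hat F_n\in\mathbb F_\rho$ and (8) applies with $\zeta_n(u)=\hat F_n(q(u))-u$. We have $n\,\mathbb E\zeta_n(u)^2\le Cu(1-u)$ for $\mu$-almost every $u$. Put
$$R(u,z)=\psi_F(u)+\psi_F'(u)z-\psi_F(u+z)\ge0 .$$
Using $\rho\ge\rho_{\psi_F}$ for the lower bound and concavity of each $\psi$ for the upper bound,

$$-\int R(u,\zeta_n)\,d\mu\ \le\ \rho(\hat F_n)-\rho(F)-\int\psi_F'\zeta_n\,d\mu\ \le\ \sup_{\psi\in\Psi}\Big[\int|\psi'-\psi_F'|\,|\zeta_n|\,d\mu-\Delta(\psi)\Big].\tag{11}$$

We show that both outer terms are $o_{\mathbb P}(n^{-1/2})$. Let $k_n=\lceil\log_2n\rceil$. For $k\le k_n$ write $t=2^{-k}$ and $d=k_n-k$, so that $(nt)^{-1/2}\le\sqrt2\cdot2^{-d/2}$.

*Step 1: the upper bound in the loss tail.* Given $M,\delta$, let $\tau\le u_0$ be a power of two for which (AG) holds, and let $n\ge1/\tau$. For a block $B_k\subset\,]0,\tau[$ with $k\le k_n$, choose
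$$N=2^{2+\lfloor d/40\rfloor},\qquad s=M2^{-d/4}.$$
The points $t_j$ of Lemma 5.3 are dyadic with numerators at most $2N$. So (AG) gives $D\le4N^2(\Delta(\psi)/s+\delta\sqrt{2ts})$. The variable $V_{nk}=\sqrt{n/t}\,\|\zeta_n\|_{k,N}$ satisfies $\mathbb EV_{nk}^2\le C$. Lemma 5.3 yields

$$\begin{aligned}\int_{B_k}|\psi'-\psi_F'|\,|\zeta_n|\,d\mu&\le\frac{CV_{nk}}{\sqrt{nt}}\Big(\frac{N^4\Delta(\psi)}s+N^4\delta\sqrt{ts}+\frac{\theta(\tau)\sqrt t}{\sqrt N}\Big)\\&\le CV_{nk}\Big(2^{-3d/20}\,\frac{\Delta(\psi)}M+2^{-d/40}\,\frac{\delta\sqrt M}{\sqrt n}+2^{-d/80}\,\frac{\theta(\tau)}{\sqrt n}\Big).\end{aligned}$$

On $]0,2^{-k_n}[$ we have $|\zeta_n(u)|\le(1+\Lambda_n)u$. By (6), the integral over this interval is at most $(1+\Lambda_n)(H_\psi+H)(2^{-k_n})$. We estimate this by (AG) with $s=M$ and numerator one. Summing all contributions gives, for every $\psi\in\Psi$,
$$\int_{]0,\tau[}|\psi'-\psi_F'|\,|\zeta_n|\,d\mu\le Y_n\Big(\frac{\Delta(\psi)}M+\frac{\delta\sqrt M+\theta(\tau)}{\sqrt n}\Big).\tag{12}$$
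Here $Y_n=C(1+\Lambda_n+\sum_k2^{-d/80}V_{nk})$, the sum running over all $k\le k_n$ with $2^{-k}\le u_0/2$. The sequence $(Y_n)$ is bounded in probability and does not depend on $\psi$, $M$, $\delta$ or $\tau$.

Let $\gamma>0$. Choose $M$ with $\limsup_n\mathbb P(Y_n>M/2)<\gamma$, and then $\delta$ and $\tau$ with $M(\delta\sqrt M+\theta(\tau))\le\gamma$. For large $n$, with probability at least $1-\gamma$, the left side of (12) is at most $\Delta(\psi)/2+\gamma/\sqrt n$ for all $\psi$.

*Step 2: the upper bound on $[\tau,1[$.* On this interval $|\psi'-\psi_F'|\le1/\tau$, and $\int_{[\tau,1[}\sqrt{1-u}\,d\mu<\infty$ by (AD). So $\int_{[\tau,1[}|\zeta_n|\,d\mu=O_{\mathbb P}(n^{-1/2})$. For fixed $\kappa>0$, with probability tending to one,
$$\int_{[\tau,1[}|\psi'-\psi_F'|\,|\zeta_n|\,d\mu\le\Delta(\psi)/2\qquad\text{for all }\psi\text{ with }\Delta(\psi)>\kappa .$$
For the other $\psi$ we have $|\psi'-\psi_F'|\le\omega_\kappa$, where $\omega_\kappa=\sup_{\Delta(\psi)\le\kappa}\psi'-\inf_{\Delta(\psi)\le\kappa}\psi'$. By Lemma 5.1 and dominated convergence,
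$$\sqrt n\,\mathbb E\int_{[\tau,1[}\omega_\kappa|\zeta_n|\,d\mu\le C\int_{[\tau,1[}\omega_\kappa(u)\sqrt{1-u}\,d\mu\longrightarrow0\qquad(\kappa\to0).$$
Since $\gamma$ was arbitrary, Steps 1 and 2 show that the right side of (11) is $o_{\mathbb P}(n^{-1/2})$.

*Step 3: the lower bound.* Set $\psi_F'=0$ on $[1,\infty[$, and for $0<\eta<u$ put $w_\eta(u)=\psi_F'(u-\eta)-\psi_F'(u+\eta)$. By (6), $R(u,z)\le|z|\psi_F(u)/u$. If $|z|\le\eta$, then also $R(u,z)\le|z|w_\eta(u)$. Hence
$$R(u,z)\le|z|\,w_\eta(u)+\frac{z^2\psi_F(u)}{\eta u}.\tag{13}$$
As $\eta\to0$, $w_\eta\to0$ $\mu$-almost everywhere. Letting first $n\to\infty$ and then $\eta\to0$, we get $\sqrt n\,\mathbb E\int_{[\tau,1[}R(u,\zeta_n)\,d\mu\to0$ for each $\tau$.

On a block $B_k\subset\,]0,\tau[$ with $k\le k_n$, take $\eta=2^{-1-d/4}t$. Then $\int_{B_k}w_\eta\,du\le2\eta\,\psi_F'(t/2)$. So (7) and (13) give
$$\mathbb E\int_{B_k}R(u,\zeta_n)\,d\mu\le C\sqrt{\frac tn}\;\frac{\eta H(t)}{t^2}+C\,\frac{H(2t)}{n\eta}\le C\,2^{-d/4}\,\frac{\theta(\tau)}{\sqrt n}.$$
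Finally, the integral over $]0,2^{-k_n}[$ is at most $(1+\Lambda_n)\theta(\tau)/\sqrt n$. Summing over the blocks and letting $\tau\to0$ completes the proof. □

**Proof of Proposition 5.6:**

Write $X_i=q(U_i)$ with independent uniform variables $U_i$, and let $G_n$ be their empirical distribution function. Fix $0<a<b<1$. Let $g_0$ be bounded and measurable, vanish outside $[a,b]$, and satisfy $\int g_0=0$ and $\int g_0^2\le1$. Put
$$K(u)=\int_0^ug_0,\qquad T_n(u)=u+K(u)/\sqrt n .$$
For large $n$, the variables $q(T_n^{-1}(U_i))$ are independent with distribution $T_n\circ F$. This equals $F_{n,g}$ for the function $g\in\mathcal G$ given by $g(X_1)=\mathbb E[g_0(U_1)\mid X_1]$. Their empirical distribution function is $\tilde F_n=G_n\circ T_n\circ F$. The likelihood ratio has second moment at most $(1+1/n)^n$, so for every event $A$
$$\mathbb P_{n,g}(A)\le\sqrt{e\,\mathbb P_{n,0}(A)} .\tag{14}$$
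We claim that there is $L$, independent of $a$, $b$ and $g_0$, such that
$$\int\psi_F'K\,d\mu\le2L.\tag{15}$$

*Assume (v).* Choose $L$ so that the supremum in the definition of local uniform consistency is less than $1/25$. By (14), for large $n$ the estimator $\hat\rho_n$ lies within $L/\sqrt n$ of both $\rho(F)$ and $\rho(F_{n,g})$ with positive $\mathbb P_{n,g}$-probability. Therefore
$$2L\ge\sqrt n\,[\rho(F_{n,g})-\rho(F)]\ge\sqrt n\int[\psi_F\circ T_n-\psi_F]\,d\mu\longrightarrow\int\psi_F'K\,d\mu .$$

*Assume (iv).* Choose $L$ with $\mathbb P(\sqrt n\,|\rho(F_n)-c_n|>L)\le1/25$ for all $n$. By (14),
$$\mathbb P\big(\sqrt n\,[\rho(\tilde F_n)-\rho(F_n)]\le2L\big)>1/2.\tag{16}$$
By (6) and (8), for every $\tau\in\,]0,1[$,
$$\sup_\psi|\rho_\psi(F_n)-\rho_\psi(F)|\le\Big(1+\sup_u\frac{G_n(u)}u\Big)\sup_\psi H_\psi(\tau)+\frac1\tau\int_{[\tau,1[}|G_n(u)-u|\,d\mu .$$
Daniels' identity states that $\mathbb P(\sup_uG_n(u)/u>x)=1/x$ for $x>1$ (see Shorack and Wellner (1986), Chapter 9). With (5), it shows that the left side tends to zero in probability. By Donsker's theorem, $G_n(u)\to u$ and $\sqrt n\,(G_n\circ T_n-G_n)\to K$ uniformly, in probability.

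Pass to a subsequence along which these three convergences hold almost surely. For any $\psi_n\in S(F_n)$ we then have $\Delta(\psi_n)\to0$. Lemma 5.1 and bounded convergence give, almost surely,
$$\sqrt n\,[\rho(\tilde F_n)-\rho(F_n)]\ge\sqrt n\int_a^b[\psi_n\circ G_n\circ T_n-\psi_n\circ G_n]\,d\mu\longrightarrow\int\psi_F'K\,d\mu .$$
With (16) this proves (15).

By Fubini's theorem, the left side of (15) equals $\int_a^b\varphi(q(v))\,g_0(v)\,dv$. The function $\varphi\circ q$ is bounded on $[a,b]$. Let $\bar\varphi_{ab}$ be its average there. Optimizing over $g_0$ yields
$$\int_a^b\big(\varphi(q(v))-\bar\varphi_{ab}\big)^2dv\le4L^2 .$$
As $a\to0$ and $b\to1$ we have $\bar\varphi_{ab}\to0$, and Fatou's lemma gives $\sigma^2(F)\le4L^2$. □

## 7 Proof of the main results

We first check the second half of (AV) when $\hat F_n$ is the empirical distribution function of any $n$ variables, each with distribution $F$. Let $n>1/u_0$ and $\gamma\in\,]0,1[$. With probability at least $1-\gamma$, all observations exceed $q(\gamma/n)$. On that event $\Lambda_n\le n\hat F_n(q(1/n))/\gamma$, and the right side has mean $1/\gamma$. So $(\Lambda_n)$ is bounded in probability.

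**Proof of Theorem 3.2:** Lemma 5.2 gives the equivalence of (i) and (ii). Clearly (iii) implies (iv). By Proposition 5.6, each of (iv) and (v) implies (i).

Now assume (i) and (AG). For independent data $n\operatorname{Var}F_n=F(1-F)$, so (AV) holds. Proposition 5.5 gives (4), and hence (iii).

The deterministic sequence $\hat F_n=F_{n,g}$ also satisfies (AV), by the Cauchy–Schwarz inequality and the boundedness of $g$. Proposition 5.5 and Fubini's theorem give $\sqrt n\,[\rho(F_{n,g})-\rho(F)]\to\int\varphi g\,dF$. By (4) and Le Cam's third lemma (van der Vaart (1998), Example 6.7), $\sqrt n\,[\rho(F_n)-\rho(F)]$ converges in law under $\mathbb P_{n,g}$ to $N(\int\varphi g\,dF,\sigma^2(F))$. Subtracting gives the last assertion of Theorem 3.1. The resulting limit does not depend on $g$, so (v) holds. □

**Proof of Theorem 3.1:** Discard the null set of Proposition 5.4. Then (AD) and (AU) hold at $F$. If one of (i)–(v) holds, then (i) holds by the first part of Theorem 3.2. Hence (AG) holds by Proposition 5.4, and the second part of Theorem 3.2 gives all the assertions. □

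**Proof of Theorem 4.1:** Under (AM),
$$n\operatorname{Var}F_n(x)\le\Big(1+2\sum_kr(k)\Big)F(x)(1-F(x)).$$
So (AV) holds, and (4) follows from Proposition 5.5. The variance of $n^{-1/2}\sum_{i\le n}\varphi(X_i)$ converges to the stated limit. If this limit is zero, (a) follows at once. Otherwise we apply the theorem of Ibragimov (1975): a centered, strictly stationary, square integrable sequence with $\sum_kr(2^k)<\infty$, whose partial sums have variance tending to infinity, obeys the central limit theorem.

For (b), each resampled observation has unconditional distribution $F$, and $n\,\mathbb E[(F_n^*-F)^2]\le2F(1-F)$. Applying Proposition 5.5 to $F_n^*$ and to $F_n$ gives
$$\sqrt n\,[\rho(F_n^*)-\rho(F_n)]=\sqrt n\int\varphi\,d(F_n^*-F_n)+o_{\mathbb P}(1).$$
By Markov's inequality, the remainder is also negligible conditionally on the data, in probability. The bootstrap is consistent for the mean of independent variables with finite variance (Bickel and Freedman (1981), Theorem 2.1), which proves (b). The final statement follows from Proposition 5.4. □

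## References

P. Artzner, F. Delbaen, J.-M. Eber and D. Heath (1999). Coherent measures of risk. *Math. Finance* **9**, 203–228.

D. Bartl and L. Tangpi (2023). Nonasymptotic convergence rates for the plug-in estimation of risk measures. *Math. Oper. Res.* **48**. arXiv:2003.10479.

D. Belomestny and V. Krätschmer (2012). Central limit theorems for law-invariant coherent risk measures. *J. Appl. Probab.* **49**, 1–21. Numbering follows the Weierstrass Institute preprint of 2010.

E. Beutner and H. Zähle (2010). A modified functional delta method and its application to the estimation of risk functionals. *J. Multivariate Anal.* **101**, 2452–2463.

P. J. Bickel and D. A. Freedman (1981). Some asymptotic theory for the bootstrap. *Ann. Statist.* **9**, 1196–1217.

D. Dentcheva, S. Penev and A. Ruszczyński (2017). Statistical estimation of composite risk functionals and risk optimization problems. *Ann. Inst. Statist. Math.* **69**, 737–760.

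Z. Fang and A. Santos (2019). Inference on directionally differentiable functions. *Rev. Econ. Stud.* **86**, 377–412.

B. R. Hunt, T. Sauer and J. A. Yorke (1992). Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.* **27**, 217–238.

I. A. Ibragimov (1975). A note on the central limit theorem for dependent random variables. *Theory Probab. Appl.* **20**, 135–141.

A. Kalai and S. Vempala (2005). Efficient algorithms for online decision problems. *J. Comput. System Sci.* **71**, 291–307.

T. Kania (2026). Coherent risk from finite models. arXiv:2602.00784.

K. Khanin and K. Zhang (2012). Hyperbolicity of minimizers and regularity of viscosity solutions for random Hamilton–Jacobi equations. arXiv:1201.3381.

V. Krätschmer, A. Schied and H. Zähle (2015). Quasi-Hadamard differentiability of general risk functionals and its application. *Stat. Risk Model.* **32**, 25–47. Numbering follows arXiv:1401.3167.

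S. Kusuoka (2001). On law invariant coherent risk measures. *Adv. Math. Econ.* **3**, 83–95.

D. M. Mason and G. R. Shorack (1992). Necessary and sufficient conditions for asymptotic normality of L-statistics. *Ann. Probab.* **20**, 1779–1804.

G. Pflug and N. Wozabal (2010). Asymptotic distribution of law-invariant risk functionals. *Finance Stoch.* **14**, 397–418.

R. T. Rockafellar (1970). *Convex Analysis*. Princeton University Press.

O. Savin (2007). Small perturbation solutions for elliptic equations. *Comm. Partial Differential Equations* **32**, 557–578.

G. R. Shorack and J. A. Wellner (1986). *Empirical Processes with Applications to Statistics*. Wiley.

A. W. van der Vaart (1998). *Asymptotic Statistics*. Cambridge University Press.

## A Proof of Lemma 5.2

Put $a_k=2^{k/2}H(2^{-k})$ for $k\ge1$, and $b_k=2^{-k/2}\int_{B_k}\psi_F'\,d\mu$ for $k\ge2$. Since $H$ is nondecreasing, (ii) is equivalent to $(a_k)\in\ell^2$, and this implies $\theta(\tau)\to0$.

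Up to an additive constant, $\varphi(q(v))$ equals the oriented integral $\Phi(v)=\int_v^{1/2}\psi_F'\,d\mu$. For $v\ge1/2$ we have $|\Phi(v)|\le2(q(v)-q(1/2))$, which is square integrable by (AD). For $v\in B_k$ with $k\ge3$,
$$2^{-1/2}\,b_{k-1}\le2^{-k/2}\,\Phi(v)\le\sum_{j=2}^k2^{-(k-j)/2}\,b_j .$$
Convolution with a summable sequence is bounded on $\ell^2$. So (i) is equivalent to $(b_k)\in\ell^2$.

It remains to compare the two sequences. By (6), $b_k\le\sqrt2\,a_{k-1}$. Conversely, for $t=2^{-k}\le u_0$, Fubini's theorem and (AD) give
$$H(t)=\int_0^t\psi_F'(u)\int_u^tm(v)\,dv\,du\le\frac{C_0\,t^{1-\beta}}{1-\beta}\int_0^tu^\beta\,\psi_F'(u)\,m(u)\,du .$$
Therefore
$$a_k\le C\sum_{j>k}2^{-(j-k)(\beta-1/2)}\,b_j .$$
Since $\beta>1/2$, we conclude that $(a_k)\in\ell^2$ if and only if $(b_k)\in\ell^2$. □
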